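# ASYMPTOTIC MINIMAX CHARACTER OF THE EMPIRICAL COPULA, AND THE DIMENSION AT WHICH IT IS LOST

Claude

*Autonomous unpublished manuscript*

**Summary.** We estimate the copula of an arbitrary continuous distribution function (d.f.) on $R^m$ from $n$ independent observations. The marginals are unknown, no smoothness is assumed, and $m\ge2$ may vary with $n$. Theorems 1 and 2, stated in Section 1 and proved in Sections 2 to 5, concern continuous nondecreasing functions of the normalized maximum error, subject to a growth condition. The empirical copula is asymptotically minimax for all these losses if and only if $m=o(n^{1/2})$. This is also exactly the range in which a uniformly consistent estimator exists. If $m\to\infty$ within this range, the minimax expected error is asymptotic to $(\pi/2)^{1/2}(\log 2)\,m/n^{1/2}$. Thus a copula requires order $m^2$ observations, although order $m$ suffice for the d.f. itself. For fixed $m$, Theorem 3 (Section 6) gives the minimax property for convex losses integrated over the unit cube. Theorem 4 (Section 7) shows that it fails for squared error at the center of the unit square.

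**1. Introduction and preliminaries.** Dvoretzky, Kiefer and Wolfowitz [1] proved that the sample d.f. is asymptotically minimax on the line, and Kiefer and Wolfowitz [2] did so in every fixed dimension. The proof in [2] transforms each coordinate to be uniform, which replaces the d.f. by what is now called its copula. The statistician cannot make this transformation, since it depends on the unknown marginals. When the copula itself is wanted, the usual procedure is to use ranks instead. This gives the empirical copula of Deheuvels [3]. We ask whether it is optimal in the sense of [2], and what ignorance of the marginals costs.

At a copula with suitably continuous partial derivatives, the empirical copula process has a Gaussian limit [4], [5], and local efficiency follows from the theory of differentiable functionals [6]. Without such assumptions the process need not converge in the uniform norm. Bücher, Segers and Volgushev [7] obtained convergence in a weaker topology when the derivatives are continuous almost everywhere. Bücher and Pakzad [8] let the dimension grow, but treat smooth margins of fixed dimension. These results do not give the minimax risk over all copulas. Nor can it be read off from the theory of regular estimators, which breaks down for nondifferentiable functionals [9]. Theorem 4 shows that the difficulty is real in the present problem.

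Our proof does not use a limit law for the empirical copula. Its error equals the error of the sample d.f. minus a combination of the $m$ marginal errors, with unknown coefficients in $[0,1]$. We bound the error by giving every coefficient, at every point, its worst value. The main step is to show that *no estimator can improve on this bound asymptotically*. By inserting thin slabs of probability, we force the coefficients to be 0 or 1 in any desired pattern at finitely many points. The values of the copula at those points are then exactly linear in a multinomial parameter. Each slab must have mass large compared with $n^{-1/2}$, and a bounded number of slabs is needed for each coordinate. There is room for them when $m=o(n^{1/2})$.

Let $I=[0,1]$, and let $\mathfrak C_m$ be the set of copulas, that is, of d.f.'s on $I^m$ with uniform marginals. A copula is nondecreasing and 1-Lipschitz in each variable, so $\mathfrak C_m$ is compact in the supremum norm $\|\cdot\|$. For vectors, $\|\cdot\|$ is the largest absolute component and $|\cdot|_1$ is the sum of the absolute components. A continuous d.f. $F$ with marginals $F_j$ has a unique copula $C_F$ such that $F(x)=C_F(F_1(x_1),\dots,F_m(x_m))$.

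The observations $Z_1,\dots,Z_n$ are independent with d.f. $F$. If $r_{ij}$ is the rank of $Z_i$ in coordinate $j$, the empirical copula is
$$\hat C_n(u)=n^{-1}\#\{i: r_{ij}\le\lceil nu_j\rceil\text{ for all }j\}.$$

Let $\mathfrak W$ be the class of continuous, nonnegative, nondecreasing functions $W$ on $[0,\infty)$, not identically zero, for which
$$W(r)=O(e^{ar^2})\quad\text{for some }a<2.\tag{1.1}$$
For $m=m(n)\ge2$ and $W\in\mathfrak W$, put
$$D_n=\frac{n^{1/2}\|\hat C_n-C_F\|}{m-1},\qquad R_n^*=\sup_F E_FW(D_n),$$
$$R_n=\inf_g\sup_F E_FW\Big(\frac{n^{1/2}\|g-C_F\|}{m-1}\Big).$$
The suprema are over all continuous d.f.'s on $R^m$. The infimum is over all estimators, randomized or not, whose values and loss are measurable. They need not be copulas or depend only on ranks. We call $\hat C_n$ *asymptotically minimax* for $W$ if $R_n/R_n^*\to1$, with $0/0$ read as 1.

THEOREM 1. *For any sequence $m=m(n)\ge2$ the following are equivalent.*

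(a) $m/n^{1/2}\to0$.

(b) *There are estimators $g_n$ with $\sup_FE_F\|g_n-C_F\|\to0$.*

(c) *The empirical copula is asymptotically minimax for every $W\in\mathfrak W$.*

To describe the limiting risk, let $b$ be a bounded function on $I^m$. Write $b_j(t)$ for its value when the $j$th argument is $t$ and the others are 1. For $J\subset\{1,\dots,m\}$ define
$$b^J(x)=b(x)-\sum_{j\in J}b_j(x_j),\qquad N(b)=\frac{\max_J\|b^J\|}{m-1},\qquad A(b)=\frac1m\sup_x\Big|\sum_{j=1}^m b_j(x_j)\Big|.$$
Let $B_C$ be the continuous centered Gaussian process with covariance $C(x\wedge y)-C(x)C(y)$. Put
$$V_m(W)=\sup_{C\in\mathfrak C_m}EW(N(B_C)),\qquad V_\infty(W)=\sup_{k\ge1}\sup_{C\in\mathfrak C_k}EW(A(B_C)).$$
For $m=2$, $N(B_C)$ is the largest deviation over quadrants of all four orientations, as in Peacock's test [10]. Let $K$ be the maximum absolute value of a standard Brownian bridge, so that $EK=(\pi/2)^{1/2}\log2$.

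THEOREM 2. *Let $W\in\mathfrak W$.*

(i) *If $m\ge2$ is fixed, then $R_n$ and $R_n^*$ tend to $V_m(W)$.*

(ii) *If $m\to\infty$ and $m/n^{1/2}\to0$, then they tend to $V_\infty(W)$, which equals $EW(K)$ when $W$ is convex. In particular, in this case,*
$$\inf_g\sup_FE_F\|g-C_F\|\sim(\pi/2)^{1/2}(\log2)\,\frac m{n^{1/2}}.\tag{1.2}$$

*The limits in* (i) *and* (ii) *are positive and finite.*

With known marginals an error of order $(m/n)^{1/2}$ is attainable, by A below. In the worst case, then, ignorance of the marginals multiplies the necessary sample size by a factor of order at least $m$. By contrast, Genest and Segers [11] found that using ranks lowers the asymptotic variance for many positively dependent bivariate copulas.

We use four known results. Let $S_n$ be the sample d.f. and $\alpha_n=n^{1/2}(S_n-F)$.

A. ([12], Theorems 2.6.4 and 2.14.1; orthants have Vapnik–Chervonenkis dimension $m$.) There is an absolute constant $c$ such that $E\|\alpha_n\|^2\le c^2m$ for all $m\ge1$, $n$ and $F$.

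B. ([12], Section 2.8.3.) Suppose the dimension is fixed, $C_n\to C$ in $\mathfrak C_m$, and $\alpha_n$ is formed from a sample from $C_n$. Then $\alpha_n$ converges weakly to $B_C$ in the uniform norm.

C. (McDiarmid [13].) Suppose a function $T$ of $n$ independent variables changes by at most $n^{-1/2}$ when one of them is changed. Then $P\{T>ET+r\}\le e^{-2r^2}$ for $r\ge0$.

D. (Anderson [14].) If $Y$ is a centered normal vector and $W\ge0$ is nondecreasing, then $EW(\|Y-v\|)\ge EW(\|Y\|)$ for every vector $v$.

All limit statements below also hold along subsequences, with the same proofs.

**2. A bound on the error which holds for every copula.** With probability one, the ranks are unchanged when each coordinate is transformed by its marginal d.f. In studying $\hat C_n$ we may therefore take $F=C\in\mathfrak C_m$.

For $u\in I^m$, let $q_j$ be the $\lceil nu_j\rceil$th order statistic in coordinate $j$, with $q_j=0$ if $u_j=0$. Then $\hat C_n(u)=S_n(q)$, and we have the usual decomposition (compare [5]):
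$$n^{1/2}[\hat C_n(u)-C(u)]=\alpha_n(q)+n^{1/2}[C(q)-C(u)],\tag{2.1}$$
$$n^{1/2}(q_j-u_j)=-\alpha_{nj}(q_j)+\theta_jn^{-1/2},\qquad0\le\theta_j<1.\tag{2.2}$$

LEMMA 1. *With probability one, $D_n\le N(\alpha_n)+2n^{-1/2}$.*

PROOF. Changing one coordinate at a time gives $C(q)-C(u)=\sum a_j(q_j-u_j)$ with $0\le a_j\le1$. Hence (2.1) differs by at most $mn^{-1/2}$ from
$$\alpha_n(q)-\sum_ja_j\alpha_{nj}(q_j).$$
This expression is affine in $a$, so its absolute value is greatest at a vertex of $I^m$. There it is at most $(m-1)N(\alpha_n)$. Finally, $m/(m-1)\le2$. ∎

LEMMA 2. *There is an absolute constant $c_0$ such that, for all $m\ge2$, $n$, $C$ and $r\ge0$,*
$$P\{D_n>c_0+r\}\le e^{-2r^2}.\tag{2.3}$$

PROOF. The variable $\alpha_n^J(x)$ is the centered and normalized sample sum of
$$f_{J,x}(z)=1\{z\le x\}-\sum_{j\in J}1\{z_j\le x_j\}.\tag{2.4}$$
This function takes values in $[0,1]$ if $J$ is empty, and in $[1-m,0]$ otherwise. Thus result C applies to $N(\alpha_n)$. By A,
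$$EN(\alpha_n)\le c(m^{1/2}+m)/(m-1)\le4c.$$
Now apply Lemma 1. ∎

Write $W_M=\min(W,M)$. This function is bounded and uniformly continuous. By (1.1) and (2.3),
$$\lim_{M\to\infty}\ \sup_{m,n,C}E[W(D_n)-W_M(D_n)]=0.\tag{2.5}$$
In particular $R_n^*$ is bounded.

LEMMA 3. *If $m$ is fixed, $\limsup R_n^*\le V_m(W)$. If $m\to\infty$, $\limsup R_n^*\le V_\infty(W)$.*

PROOF. By (2.5) we may suppose $W$ bounded. For fixed $m$, choose copulas at which the risk is within $1/n$ of $R_n^*$. Pass to a subsequence along which the upper limit is approached and the copulas converge. Lemma 1 and B give the first assertion.

Let $m\to\infty$. Since $\alpha_{nj}(0)=0$,
$$N(\alpha_n)\le\frac{\|\alpha_n\|+mA(\alpha_n)}{m-1}.$$
By Lemma 1 and result A, $E(D_n-A(\alpha_n))^+\to0$ uniformly in $C$. Moreover,
$$A(\alpha_n)=\max_{\pm}\ \frac1m\sum_{j=1}^m\sup_t\,[\pm\alpha_{nj}(t)].\tag{2.6}$$

Fix $k$, and draw $k$ coordinates at random with replacement, independently of the sample. Let $\alpha_n'$ be the $k$-dimensional empirical process of these coordinates. Given the sample, each of the two averages in (2.6) is estimated without bias by the corresponding average for $\alpha_n'$. By result A in dimension one, the mean square error is at most $c^2/k$. Hence
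$$E|A(\alpha_n)-A(\alpha_n')|\le2ck^{-1/2}.$$

Given the chosen coordinates, $\alpha_n'$ comes from a member of $\mathfrak C_k$. Compactness and B therefore give
$$\limsup_n\sup_CEW(A(\alpha_n'))\le V_\infty(W).$$
Since $W$ is bounded, monotone and uniformly continuous, the second assertion follows on letting $k\to\infty$. ∎

**3. A Bayes bound for multinomial trials.** The next lemma is a version of the multinomial result of [1] and [2], which rests on von Mises's normal approximation to the a posteriori distribution. We include a proof because the linear functions to be estimated will vary with $n$.

Fix a probability vector $p^0$ with $h\ge2$ positive components. Let $Y$ be centered normal with covariances $p_i^0\delta_{ii'}-p_i^0p_{i'}^0$. Let $\epsilon_n\to0$ and $n^{1/2}\epsilon_n\to\infty$. Let $\xi_n$ be the uniform distribution on the set $O_n$ of probability vectors $p$ with $|p-p^0|_1\le\epsilon_n$.

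LEMMA 4. *Let $\Gamma_n\to\Gamma$ be matrices of fixed size with $h$ columns. For any estimators $d_n$, possibly randomized, based on $n$ multinomial trials,*
$$\liminf_n\int E_pW(n^{1/2}\|d_n-\Gamma_np\|)\,\xi_n(dp)\ge EW(\|\Gamma Y\|).$$

PROOF. Let $\hat p$ be the vector of relative frequencies. Under the joint law of $p$ and the trials, $n^{1/2}(\hat p-p)$ is bounded in probability. Also, $n^{1/2}$ times the distance from $p$ to the relative boundary of $O_n$ tends to infinity in probability. Hence $\hat p\to p^0$ in probability, and $n^{1/2}(O_n-\hat p)$ contains any given bounded part of the hyperplane $\sum y_i=0$ with probability tending to one.

On $n^{1/2}(O_n-\hat p)$ the a posteriori density of $y=n^{1/2}(p-\hat p)$ is proportional to the exponential of
$$\sum_in\hat p_i\log\Big(1+\frac{y_i}{n^{1/2}\hat p_i}\Big).$$
This function is concave and vanishes at 0. As $\hat p\to p^0$, it tends to $-\sum y_i^2/(2p_i^0)$, uniformly on bounded parts of the hyperplane. Concavity then supplies an integrable exponential majorant for the densities. Thus the total variation distance $\tau_n$ between the a posteriori law of $y$ and the law of $Y$ tends to zero in probability.

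By D, every decision has a posteriori risk at least $EW_M(\|\Gamma_nY\|)-M\tau_n$. Take expectations, let $n\to\infty$, and then let $M\to\infty$. ∎

**4. Distributions whose copulas are locally linear.** Take a finite set of *blocks* with $m$ linear orders $<_1,\dots,<_m$. Represent block $i$ by the unit cube in $R^m$ whose upper corner is its vector of ranks in these orders. Given positive masses $w_i$ with sum one, spread $w_i$ uniformly over the $i$th cube. With
$$s_j(i)=\sum_{i'<_ji}w_{i'},\qquad\chi(t)=\min(1,t^+),$$
the resulting distribution has copula
$$C_w(u)=\sum_iw_i\prod_{j=1}^m\chi\Big(\frac{u_j-s_j(i)}{w_i}\Big).\tag{4.1}$$
These copulas are absolutely continuous relatives of the shuffles of [15]. The cubes do not move with $w$, so a sample can be generated from multinomial trials with probabilities $w$.

LEMMA 5. *Suppose that $i_1,\dots,i_m$ are distinct blocks and that $s_j(i_j)\le u_j\le s_j(i_j)+w_{i_j}$ for every $j$. Let $J$ be the set of $j$ such that $i_j<_{j'}i_{j'}$ for every $j'\ne j$. Then*
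$$C_w(u)=\sum_{i:\ i<_ji_j\text{ for all }j}w_i\ +\ \sum_{j\in J}[u_j-s_j(i_j)].\tag{4.2}$$

PROOF. In (4.1) the $j$th factor for block $i$ is 1 if $i<_ji_j$, and is 0 if $i_j<_ji$. The blocks other than $i_1,\dots,i_m$ therefore give the first sum. Block $i_j$ gives $u_j-s_j(i_j)$ if $j\in J$, and zero otherwise. ∎

We now show that any finite collection of the functions (2.4) can be built into the copula problem.

LEMMA 6. *Suppose $m/n^{1/2}\to0$. Fix $p^0$ as in Section 3 and an integer $L$. For each $n$ let there be given points $z_1,\dots,z_h,x_1,\dots,x_L$ of $R^m$ and subsets $J_1,\dots,J_L$ of $\{1,\dots,m\}$. Suppose that the $L\times h$ matrices*
$$\Gamma_n=\big(f_{J_l,x_l}(z_i)/(m-1)\big)_{l,i}$$
*tend to $\Gamma$. Then $\liminf R_n\ge EW(\|\Gamma Y\|)$.*

PROOF. Use $h$ *main blocks* $1,\dots,h$ and $mL$ further blocks, the *markers* $(l,j)$, where $l\le L$ and $j\le m$. The order $<_j$ consists of three consecutive groups:

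1. the markers $(l,j')$ with $j'\ne j$ and $j'\in J_l$;
2. the main blocks and the markers $(1,j),\dots,(L,j)$, arranged so that $i<_j(l,j)$ exactly when $z_{ij}\le x_{lj}$;
3. the markers $(l,j')$ with $j'\ne j$ and $j'\notin J_l$.

The second group is arranged by sorting the numbers $z_{ij}$ and $x_{lj}$, with main blocks first in case of ties. All remaining choices are arbitrary. Since $m\ge2$, the set $J$ of Lemma 5 for the blocks $i_j=(l,j)$ is exactly $J_l$.

Put $\eta=(mn^{1/2})^{-1/2}$ and $\lambda=mL\eta$. The hypothesis on $m$ gives
$$\lambda\to0,\qquad n^{1/2}\eta\to\infty.$$
For large $n$, give mass $\eta$ to each marker and mass $(1-\lambda)p_i$ to main block $i$. Here $p\in O_n$, with $\epsilon_n=\eta/2$. Denote the copula by $C_{(p)}$.

Let $u_l$ have coordinates $s_j((l,j))+\eta/2$, computed at $p=p^0$. As $p$ ranges over $O_n$, each $s_j$ moves by at most $\eta/2$. Thus Lemma 5 applies at $u_l$ for all these $p$, and gives
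$$C_{(p)}(u_l)=\beta_l+(1-\lambda)\sum_{i=1}^hp_if_{J_l,x_l}(z_i),$$
where $\beta_l$ does not depend on $p$.

For any estimator $g$ put $d_l=[g(u_l)-\beta_l]/(m-1)$. Then
$$\frac{\|g-C_{(p)}\|}{m-1}\ge\|d-(1-\lambda)\Gamma_np\|.$$
The sample can be generated from $n$ trials with probabilities $p$. With probability $\lambda$ replace the outcome of a trial by a uniformly chosen marker, and then draw a uniform point of the resulting cube. Hence $d$ is a randomized multinomial estimator, and Lemma 4 applies with the matrices $(1-\lambda)\Gamma_n$. ∎

**5. Proofs of Theorems 1 and 2.**

PROOF OF THEOREM 2. Since $R_n\le R_n^*$, Lemma 3 leaves only the lower bounds to be proved.

1. Let $m$ be fixed and $C\in\mathfrak C_m$. Divide $I^m$ into cubes of side $1/\nu$, where $\nu\ge2$. Let the $z_i$ be the centers of the cubes of positive probability, and let the $p_i^0$ be these probabilities. Let $(J_l,x_l)$ run through all subsets $J$ and all grid points $x$. Then $\|\Gamma Y\|$ is distributed as
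$$\max_J\max_{x\text{ in the grid}}|B_C^J(x)|/(m-1).$$
Apply Lemma 6 and let $\nu\to\infty$. Continuity of $B_C$ and Fatou's lemma give $\liminf R_n\ge EW(N(B_C))$. This proves (i).

2. Let $m\to\infty$ and $m/n^{1/2}\to0$. Fix $k$ and $C\in\mathfrak C_k$, and form the centers, probabilities and grid points in $I^k$ as above. Map $I^k$ into $I^m$ by repeating each coordinate either $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$ times. Let the $z_i$ and $x_l$ be the images of the centers and grid points, and let every $J_l$ be $\{1,\dots,m\}$.

The entry of $\Gamma_n$ for center $y$ and grid point $t$ tends to $-k^{-1}\sum_{j\le k}1\{y_j\le t_j\}$. Thus $\|\Gamma Y\|$ is distributed as $A(B_C)$ with its supremum restricted to the grid. Lemma 6 and $\nu\to\infty$ give $\liminf R_n\ge EW(A(B_C))$. Since $k$ and $C$ are arbitrary, $\liminf R_n\ge V_\infty(W)$.

3. The variable $A(B_C)$ is at most an average of $k$ variables each distributed as $K$, and it is distributed as $K$ when $k=1$. For convex $W$, Jensen's inequality therefore gives $V_\infty(W)=EW(K)$. The choice $W(r)=r$ gives (1.2).

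The limits are finite because $R_n^*$ is bounded. For positivity, take $J=\{1,\dots,m-1\}$, $x=(t,\dots,t,0)$ and $C(u)=\min_ju_j$. Then $-B_C^J(x)/(m-1)$ is a standard Brownian bridge in $t$. Together with the case $k=1$ above, this shows that
$$V_m(W)\ge EW(K)>0,\qquad2\le m\le\infty.\tag{5.1}$$
The theorem is proved. ∎

PROOF OF THEOREM 1. Assume (a). Lemma 2 gives (b). Every subsequence has a further subsequence along which $m$ is constant or tends to infinity, so Theorem 2 gives (c).

For the converses use two blocks of masses $p$ and $1-p$, the first below the second in every order. Their copula $C_{[p]}$ satisfies
$$C_{[p]}(t,\dots,t)=p(t/p)^m,\qquad t\le p.\tag{5.2}$$

Compare $p=\frac12$ with $p=\frac12+\delta$, where $\delta=1/(4n^{1/2})$. At $t=\frac12$ the values (5.2) differ by
$$\Delta=\tfrac12[1-(1+2\delta)^{1-m}]\ge\frac{m-1}{2(m-1+2n^{1/2})}.$$
The Kullback–Leibler divergence of the second law of the sample from the first is at most $4n\delta^2=\frac14$. By Pinsker's inequality their total variation distance is less than $\frac12$. The two expected absolute errors of any estimator thus have sum at least $\Delta/2$. Hence, for all $n$ and $m\ge2$,
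$$\inf_g\sup_FE_F\|g-C_F\|\ge\frac{m-1}{8(m-1+2n^{1/2})}.\tag{5.3}$$
This shows that (b) implies (a).

Finally, suppose that $m\ge\gamma n^{1/2}$ along a subsequence, where $\gamma>0$. Take $p=0.9$, and let $T$ be the number of observations in the lower block. They have ranks $1,\dots,T$ in every coordinate, so $\hat C_n(T/n,\dots,T/n)=T/n$. The probability of the event
$$0.85n\le T\le0.9n-3n^{1/2}/\gamma$$
tends to a number $\omega>0$. On this event the value (5.2) at $t=T/n$ is at most $e^{-3}$, so the error of $\hat C_n$ exceeds $\frac34$.

The constant estimator $\frac12$ never has error greater than $\frac12$. For $W(r)=r^s$, the lower limit of $R_n^*/R_n$ along the subsequence is therefore at least $\omega(3/2)^s$. This exceeds one when $s$ is large, so (c) implies (a). ∎

**6. Losses of integral type.** In this section $m\ge2$ is fixed, estimators are jointly measurable in $u$ and the data, and the loss is
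$$\int_{I^m}W\Big(\frac{n^{1/2}|g(u)-C_F(u)|}{m-1}\Big)\,du.\tag{6.1}$$
Thin slabs no longer matter, and the maximum over $J$ is replaced by an average. Put
$$\ell(x)=W\Big(\frac{|x|}{m-1}\Big),\qquad\pi_J(a)=\prod_{j\in J}a_j\prod_{j\notin J}(1-a_j)\quad(a\in I^m).$$
The gradient $\nabla C$ of a copula exists almost everywhere and lies in $I^m$. Define
$$\Psi(C)=\int_{I^m}\sum_J\pi_J(\nabla C(u))\,E\ell(B_C^J(u))\,du.$$

THEOREM 3. *Let $m\ge2$ be fixed and let $W\in\mathfrak W$ be convex. For the loss* (6.1), *the minimax risk over all continuous $F$ and the maximum risk of $\hat C_n$ both tend to $\max_{C\in\mathfrak C_m}\Psi(C)$, which is positive and finite.*

Uniform convergence of copulas gives only weak convergence of their derivatives, and weak convergence does not ordinarily pass to products. Here it does, because the $j$th derivative can oscillate only in the $j$th direction. The next lemma is an elementary instance of compensated compactness [16]. Weak convergence means convergence of integrals against every integrable function.

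LEMMA 7. *Let $a_n:I^m\to I^m$ be measurable and tend weakly to $a$. Suppose that each component $a_{nj}$ is nondecreasing in every variable except possibly the $j$th. Then $\pi_J(a_n)$ tends weakly to $\pi_J(a)$ for every $J$.*

PROOF. Divide $I^m$ into cubes of side $1/\nu$, where $\nu$ is a power of 2. Let $P_\nu$ denote averaging over these cubes. Let $a'_{nj}$ be obtained from $a_{nj}$ by averaging within each cube over all variables except the $j$th.

Averaging a monotone function from $I$ to $I$ over the intervals of length $1/\nu$ changes it by at most $1/\nu$ in $L^1$. Applying this to one variable at a time gives
$$\int|\pi_J(a_n)-\pi_J(a_n')|\le\sum_j\int|a_{nj}-a'_{nj}|\le m^2/\nu.$$
Within a cube, $a'_{nj}$ depends on $u_j$ alone. By Fubini's theorem $P_\nu\pi_J(a_n')=\pi_J(P_\nu a_n)$, and this tends to $\pi_J(P_\nu a)$. Hence, if $f$ is constant on the cubes and $|f|\le1$,
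$$\limsup_n\Big|\int f\,\pi_J(a_n)-\int f\,\pi_J(P_\nu a)\Big|\le m^2/\nu.$$
Keep $f$ fixed and let $\nu\to\infty$, so that $P_\nu a\to a$ in $L^1$. The lemma follows because dyadic step functions are dense in $L^1$. ∎

PROOF OF THEOREM 3. The proof has three parts.

1. *Continuity of $\Psi$.* The variance of $B_C^J(u)/(m-1)$ is jointly continuous in $(C,u)$. It is at most $\frac14$, by the range of (2.4). By (1.1), $E\ell(B_C^J(u))$ is therefore uniformly continuous on $\mathfrak C_m\times I^m$.

If $C_n\to C$, then $\nabla C_n\to\nabla C$ weakly. As a conditional d.f. given the $j$th coordinate, $\partial_jC_n$ has a version which is nondecreasing in the other variables. Lemma 7 shows that $\Psi$ is continuous, so it has a finite maximum. It is positive at the product copula.

2. *The upper bound.* By compactness it suffices to show that, if $C_n\to C$, the risk of $\hat C_n$ at $C_n$ has upper limit at most $\Psi(C)$. Regard $C_n$ as a d.f. on $R^m$, and put
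$$\varphi_{n,u}(y)=n^{1/2}[C_n(u+n^{-1/2}y)-C_n(u)].\tag{6.2}$$
These functions vanish at 0 and are 1-Lipschitz in each variable. The error (2.1) is
$$e_n(u)=\alpha_n(q)+\varphi_{n,u}(n^{1/2}(q-u)).$$
By B and (2.2), for each $u$ the pair $(\alpha_n(q),n^{1/2}(q-u))$ converges in law to
$$(X_u,Y_u)=\big(B_C(u),\,(-(B_C)_j(u_j))_{j\le m}\big).\tag{6.3}$$
Let $\ell_M=\min(\ell,M)$. The functions $(x,y)\mapsto\ell_M(x+\varphi_{n,u}(y))$ are uniformly bounded and equicontinuous. Therefore
$$E\int\ell_M(e_n(u))\,du-E\int\ell_M(X_u+\varphi_{n,u}(Y_u))\,du\to0.\tag{6.4}$$

We claim that, for every continuous path of $B_C$,
$$\limsup_n\int\ell(X_u+\varphi_{n,u}(Y_u))\,du\le\int\sum_J\pi_J(\nabla C)\,\ell\Big(X_u+\sum_{j\in J}Y_{uj}\Big)du.\tag{6.5}$$
By uniform approximation with step functions, it suffices to prove this on a cube, with $(X_u,Y_u)$ replaced by a constant $(x,y)$ having all $y_j\ne0$. Put
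$$a_{nj}(u)=\frac{\varphi_{n,u}(y_1,\dots,y_j,0,\dots,0)-\varphi_{n,u}(y_1,\dots,y_{j-1},0,\dots,0)}{y_j}.$$
This is the $C_n$-probability of part of a slab in direction $j$, divided by the width of the slab. It lies in $I$ and is nondecreasing in the variables other than $u_j$. Transferring the difference to a smooth test function of compact support shows that $a_{nj}\to\partial_jC$ weakly.

The weights $\pi_J(a_n)$ have sum one, and those with $j\in J$ have sum $a_{nj}$. Since $\ell$ is convex,
$$\ell(x+\varphi_{n,u}(y))=\ell\Big(x+\sum_ja_{nj}y_j\Big)\le\sum_J\pi_J(a_n)\,\ell\Big(x+\sum_{j\in J}y_j\Big).$$
Lemma 7 now gives (6.5).

The right side of (6.5) has expectation $\Psi(C)$. By Fatou's lemma for bounded functions, the second term of (6.4) has upper limit at most $\Psi(C)$, and hence so does the first. The truncation is removed by (2.5).

3. *The lower bound.* Let $C$ maximize $\Psi$. The coordinate orders of a sample of size $h$ from $C$ define $h$ blocks. With equal masses, their copula is within $m/h$ of the empirical copula of that sample. By Lemma 2 we can thus choose block copulas $C^{(h)}\to C$, each having $h$ blocks of equal mass.

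Fix $h$, and let $p^0=(1/h,\dots,1/h)$. Let $G$ be the union of those open grid cubes of side $1/h$ whose $m$ sides belong to distinct blocks. Its measure is at least $1-m^2/h$. For $u\in G$, let $x(u)$ be the lower corner of its cube, and let $J(u)$ be the set in Lemma 5. That lemma shows that $\nabla C^{(h)}(u)$ is the indicator vector of $J(u)$.

It also shows that $C_p(u)$ is affine in the masses $p$ near $p^0$. The coefficient of $p_i$ is the value of $f_{J(u),x(u)}$ on the cube occupied by block $i$ under $C^{(h)}$. The corresponding linear function of the vector $Y$ of Section 3 is distributed as $B_{C^{(h)}}^{J(u)}(x(u))$.

Apply Lemma 4 at each $u\in G$, always with the same $\xi_n$, and integrate using Fatou's lemma. The lower limit of the minimax risk is at least
$$\int_GE\ell\big(B_{C^{(h)}}^{J(u)}(x(u))\big)\,du.$$
By part 1 this is $\Psi(C^{(h)})+o(1)$ as $h\to\infty$, and so it tends to $\Psi(C)$. ∎

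**7. Loss at a single point; further remarks.** For the sample d.f., the minimax property also holds for losses concentrated at finitely many points ([2], Section 7). For the empirical copula this is false.

Let $m=2$, $u^0=(\frac12,\frac12)$ and $v=(1,1)$. Apart from $O(1/n)$, the statistic $4\hat C_n(u^0)-1$ is Blomqvist's measure of dependence [17]. For $n\ge4$ put
$$T_n(\eta)=\hat C_n(u^0)-\eta\big[\hat C_n(u^0+n^{-1/2}v)+\hat C_n(u^0-n^{-1/2}v)-2\hat C_n(u^0)\big].$$

THEOREM 4. *With $F$ ranging over the continuous d.f.'s on $R^2$,*
$$\lim_n\ \sup_F\ nE_F[\hat C_n(u^0)-C_F(u^0)]^2=\frac3{16}+\frac1{4\pi}.$$
*For every sufficiently small $\eta>0$, the corresponding upper limit for $T_n(\eta)$ is strictly smaller.*

PROOF. Take any sequence of copulas $C_n$. Along a subsequence, $C_n\to C$, and the functions $\varphi_{n,u^0}$ of (6.2) converge locally uniformly to some $\varphi$. Put $\psi(y)=\varphi(y)-\frac12(y_1+y_2)$ and $\rho=4C(u^0)-1$. Then
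$$|\rho|\le1,\qquad\psi(0)=0,\qquad|\psi(y)-\psi(y')|\le\tfrac12|y-y'|_1.\tag{7.1}$$

Let $(X,Y)$ be (6.3) at $u^0$, and let $Q=X+\frac12(Y_1+Y_2)$. For $U$ with d.f. $C$, let $\sigma_j=1$ if $U_j\le\frac12$, and $\sigma_j=-1$ otherwise. Then $(Q,Y_1,Y_2)$ has the covariances of $(\sigma_1\sigma_2/4,-\sigma_1/2,-\sigma_2/2)$. Thus the $Y_j$ have variance $\frac14$ and correlation $\rho$, while $Q$ is independent of $Y$ and has variance $(1-\rho^2)/16$.

By (2.1), (2.2) and B, $n^{1/2}[T_n(\eta)-C_n(u^0)]$ converges in law to
$$Q+\psi(Y)-\eta\Lambda,\qquad\Lambda=\psi(Y+v)+\psi(Y-v)-2\psi(Y),$$
and $|\Lambda|\le2$. The bracket in $T_n(\eta)$ is $O(n^{-1/2})$ for every sample, so Lemma 2 gives convergence of second moments. The limiting risk is
$$r_\eta(\rho,\psi)=\frac{1-\rho^2}{16}+E\psi(Y)^2-2\eta E[\psi(Y)\Lambda]+\eta^2E\Lambda^2.$$

For standard normal variables with correlation $\rho$, the mean absolute product is $(2/\pi)[(1-\rho^2)^{1/2}+\rho\arcsin\rho]$. Since $|\psi(y)|\le\frac12|y|_1$,
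$$r_0(\rho,\psi)\le H(\rho)=\frac{3-\rho^2}{16}+\frac{(1-\rho^2)^{1/2}+\rho\arcsin\rho}{4\pi}.$$
The function $H$ is even, and $H'(\rho)=(\arcsin\rho)/(4\pi)-\rho/8<0$ for $0<\rho<1$. Hence $r_0\le H(0)=\frac3{16}+\frac1{4\pi}$. Equality requires $\rho=0$ and $|\psi(y)|=\frac12|y|_1$ everywhere. Since the punctured plane is connected, there are just two maximizers, $\psi(y)=\pm\frac12|y|_1$.

Four blocks of equal mass, with orders $(1,2,3,4)$ and $(1,3,2,4)$, give $\rho=0$ and $\varphi(y)=y_1^++y_2^+$. The value $H(0)$ is thus attained, which proves the first assertion.

The set (7.1) is compact under locally uniform convergence, and $r_0$ and $E[\psi(Y)\Lambda]$ are continuous on it. At either maximizer, $\psi(Y)\Lambda\ge0$ by convexity of $|y|_1$, with strict inequality with positive probability. Hence there is a $\delta>0$ such that at every point of (7.1) either $E[\psi(Y)\Lambda]\ge\delta$ or $r_0\le H(0)-\delta$. Also $|E[\psi(Y)\Lambda]|\le1$ everywhere. Therefore
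$$\sup r_\eta\le H(0)+4\eta^2-\min(2\eta\delta,\ \delta-2\eta),$$
which is less than $H(0)$ for small $\eta>0$. ∎

We close with three remarks.

A. Smoothness of the density does not lower the risk in Theorems 1 to 3. All their lower bounds use absolutely continuous $F$, and estimators may be taken to have values in $I$. Since $\|C_F-C_{F'}\|\le(m+1)\|F-F'\|$, the risk of such an estimator is, for fixed $m$ and $n$, continuous in $F$ for total variation. These theorems therefore hold when $F$ is restricted to any class which is dense in total variation among the absolutely continuous laws, such as the finite mixtures of nonsingular normal laws.

B. The constant 2 in the exponent of (2.3) cannot be increased, in any fixed dimension or by any estimator. Approximate the indicator of $(r,\infty)$ from below by members of $\mathfrak W$. Theorem 2 and (5.1) then give, for any estimators $g_n$,
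$$\liminf_n\ \sup_FP_F\{n^{1/2}\|g_n-C_F\|>(m-1)r\}\ge P\{K>r\},$$
and the right side is asymptotic to $2e^{-2r^2}$ as $r\to\infty$.

C. Two questions are not settled here. We have not evaluated $V_m(W)$ in closed form for finite $m$. When $m/n^{1/2}$ tends to a positive constant, we have shown that the empirical copula fails to be asymptotically minimax for high powers of the error, but we have not decided the case $W(r)=r$ or found the minimax risk beyond its order.
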